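# The Price of an Unknown Memory Filter in Autoregressive Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Long memory is usually brought into a bandit model through a parametric filter, such as fractional differencing. We study autoregressive bandits whose rewards are observed only through an *arbitrary* unknown causal filter $h$. We show that the cost of not knowing the filter is governed by the condition number $K=\|h\|_2\|1/h\|_1$. Our algorithm, `D-EXP4`, receives no information about $h$ and has regret $\widetilde{\mathcal O}((n+K)\sqrt T)$ with $n$ actions and horizon $T$. A lower bound shows that, for a fixed number of actions, the minimax regret over filters with $\|h\|_2\le H$ and $\|1/h\|_1\le L$ is $\widetilde\Theta(\min\{T,HL\sqrt T\})$. Square-root regret is therefore attainable for every filter with a square-summable impulse response and an absolutely summable inverse. No parametric form or decay rate is needed. For fractional memory of order $d\ge0$ combined with an unknown short-memory filter, we also obtain the optimal rate $T^{d+1/2}$ on the observed rewards, up to logarithms.

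## 1 Introduction

The effect of a decision on later rewards can fade very slowly. Time series analysis describes this by passing a short-memory signal through a filter with non-summable coefficients, most often $(1-B)^{-d}$ (Granger and Joyeux [1980], Hosking [1981]). Anonymous [2025] brought this idea to bandits. In their Long-Memory AutoRegressive Bandits (LM-ARBs), actions drive a latent autoregressive process, and the learner sees a fractionally filtered version of it. They state a regret bound of order $T^{2d+1/2}$, which is sublinear only for $d<1/4$. They leave open both moving-average terms and evaluation on the observed rewards.

Behind these questions lies a more basic one: what does it cost to know nothing about the memory? The best action depends on the current latent state. Recovering that state requires the whole inverse filter, which has as many unknown coefficients as there are rounds. Moreover, the observations can grow polynomially, and the learner's own actions can excite the frequencies that the filter amplifies most.

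### 1.1 Original Contribution

We determine this cost up to logarithmic factors.

- **Upper bound (Theorem 4.5).** A single algorithm has regret $\widetilde{\mathcal O}((n+K)\sqrt T)$ for every filter, without knowing $K$.
- **Lower bound (Theorem 4.6).** The dependence on $\|h\|_2$, $\|1/h\|_1$ and $T$ is jointly optimal, all the way to linear regret.
- **Long memory (Corollary 4.7).** ARFIMA$(p,d,q)$ rewards and their nonparametric extensions admit regret $\widetilde{\mathcal O}(\sqrt T)$. On the observed rewards, the optimal exponent is $d+1/2$.

Even for bounded $K$, the state can only be estimated to accuracy about $T^{-1/4}$, which suggests regret $T^{3/4}$. Two facts lead to $\sqrt T$ instead. First, the noise makes the regret quadratic in the state error. Second, the optimal trajectory has a nearly flat spectrum, so any harmful excitation of the filter is bounded by the learner's own regret. Regret and estimation error thus bound each other, and the two inequalities close at $K\sqrt T$.

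The result is statistical. The running time is polynomial in $T$ for fixed $n$ and autoregressive order $p$, but exponential in $np$. We do not claim optimal dependence on $n$ or $p$.

### 1.2 Related Work

Bacchiocchi et al. [2024] introduced autoregressive bandits with an observed state. They proved that the myopic policy is optimal and obtained regret $\widetilde{\mathcal O}(\sqrt{nT})$. Their model is the case $h=1$, and LM-ARBs form a one-parameter family of filters.

Other work on memory restricts its length or decay. Qin et al. [2023] consider a sparse filter that does not affect the optimal action. Liu and Jia [2026] treat a known memory map of finite length. Hwang et al. [2026] use geometric decay to truncate the memory. Abélès et al. [2025] allow dependent noise, and their bound for algebraic mixing is sublinear only when the mixing coefficients are summable. For prediction without control, Aggarwal [2026] finds minimax rates with infinite memory under a known envelope on the coefficients.

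We use several existing ideas. The outer algorithm is `EXP4` (Auer et al. [2002]). Randomization cancels action-independent confounding, as in Greenewald et al. [2017] and Krishnamurthy et al. [2018]. Their confounder is bounded and their context is observed, whereas neither holds here. The sufficiency of a $T^{-1/4}$ nuisance rate is familiar from semiparametric statistics (Chernozhukov et al. [2018]). Fast rates for plug-in decisions appear in Audibert and Tsybakov [2007] and Mania et al. [2019]. Our forecaster combines ridge regression with the online method of Kempka et al. [2019]. Its offline relative is the sparse-plus-dense estimator of Chernozhukov et al. [2017].

## 2 Problem Formulation

This section gives the model (Section 2.1), the assumptions (Section 2.2), the regret (Section 2.3), and two properties of the latent process (Section 2.4).

**Notation.** We write $[\![T]\!]=\{1,\dots,T\}$ and assume $T\ge3$. Signals vanish at times $t\le0$, and their norms are taken over $[\![T]\!]$. The backshift operator is $B$, the $j$-th coordinate vector is $\mathbf 1_j$, and $\mathrm{clip}_c$ is the projection onto $[-c,c]$. The symbols $\lesssim$ and $\widetilde{\mathcal O}$ hide a universal polynomial in $p$, $m$, $1/(1-\Gamma)$ and $\log T$, where $m$ and $\Gamma$ are defined below. Unless stated otherwise, they hide no dependence on $n$ or on the filter.

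### 2.1 Autoregressive Bandits with an Unknown Filter

At round $t$, the learner selects $u_t\in[\![n]\!]$. The latent reward is

$$x_t=\langle\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle+\varepsilon_t,\qquad \mathbf z_{t-1}=(1,x_{t-1},\dots,x_{t-p})^\top .$$

Here $n\ge2$, $p\ge1$, and the vectors $\boldsymbol\phi(u)=(\phi_0(u),\dots,\phi_p(u))^\top$ are unknown. The learner observes only

$$y_t=h(B)x_t=\sum_{j\ge0}h_jx_{t-j},\qquad h_0=1 .$$

The real coefficients $h_j$ are arbitrary and unknown. Let $\psi=1/h$ be the inverse power series, so that $x=\psi(B)y$. Only lags $0,\dots,T-1$ matter, and filter norms are taken over these lags. The **condition number** of the filter is

$$K=\|h\|_2\,\|\psi\|_1\ge1 .$$

### 2.2 Assumptions

**Assumption 2.1 (Non-negativity).** $\phi_i(u)\ge0$ for all $u$ and all $i\in[\![p]\!]$.

**Assumption 2.2 (Stability).** $\sum_{i=1}^p\phi_i(u)\le\Gamma$ for all $u$, with $\Gamma\in(0,1)$ known.

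**Assumption 2.3 (Boundedness).** $|\phi_0(u)|\le m$ for all $u$, with $m>0$ known.

**Assumption 2.4 (Noise).** The $\varepsilon_t$ are i.i.d. centered Gaussians with known variance, normalized to one.

These assumptions hold throughout. None of them concerns the filter.

### 2.3 Policy and Regret

A policy maps past actions and observations to an action, possibly at random. Let $F(\mathbf z)=\max_u\langle\boldsymbol\phi(u),\mathbf z\rangle$. A learner that knows $\boldsymbol\phi$ and $h$ can play myopically and obtain $x_t^*=F(\mathbf z_{t-1}^*)+\varepsilon_t$. Drive both trajectories with the same noise, and set

$$r_t=x_t^*-x_t,\qquad \rho_t=F(\mathbf z_{t-1})-\langle\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle .$$

Since $r_t=F(\mathbf z^*_{t-1})-F(\mathbf z_{t-1})+\rho_t$, induction gives

$$0\le\rho_t\le r_t\le\Gamma\max_{i\in[\![p]\!]}r_{t-i}+\rho_t. \tag{1}$$

Thus the myopic policy is optimal, as in Bacchiocchi et al. [2024]. The **regret** is $R=\mathbb E\|r\|_1$, and we put $Q=\mathbb E\|\rho\|_1$. Anonymous [2025] scores the learner's estimate of $x_t$, while we score $x_t$ itself. Corollary 4.7 treats $y_t$.

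### 2.4 On the Stochastic Properties of the Latent Process

Let $\kappa=p/(1-\Gamma)$. The following is the superposition argument of Bacchiocchi et al. [2024].

**Lemma 2.5 (Stability).** *If $|a_t|\le\Gamma\max_{i\in[\![p]\!]}|a_{t-i}|+|b_t|$ for all $t$, then*

$$|a_t|\le\sum_{s\le t}\Gamma^{\lceil(t-s)/p\rceil}|b_s|.$$

*The sequence on the right has $\ell_q$ norm at most $\kappa\|b\|_q$ for every $q\in[1,\infty]$.*

In particular, $Q\le R\le\kappa Q$. Define

$$\beta=4\sqrt{\log T},\qquad X=\frac{m+\beta}{1-\Gamma}.$$

**Truncation convention.** In Lemmas 2.6 and 4.1–4.4, each $\varepsilon_t$ is conditioned to lie in $[-\beta,\beta]$. The proof of Theorem 4.5 removes this conditioning. Under it, $|x_t|$, $|x_t^*|$ and $|\langle\boldsymbol\phi(u),\mathbf z_{t-1}\rangle|$ are at most $X$. The noise has mean zero, variance at most one, and a unimodal density bounded by $1/2$. Hence

$$d_{\rm TV}(\varepsilon_t,\varepsilon_t+a)\le|a|/2. \tag{2}$$

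Let $M=3T$. For a signal on $[\![T]\!]$, or a filter on lags $0,\dots,T-1$, write $\tilde a_l=\sum_ta_te^{2\pi\mathrm i lt/M}$ for integers $-M/2<l\le M/2$.

**Lemma 2.6 (Spectrum of the optimal trajectory).** *If $|l|>\sqrt T$, then $\mathbb E|\tilde x_l^*|^2\lesssim T$.*

## 3 Algorithm

`Deconvolving EXP4 (D-EXP4)` maintains finitely many candidates for the autoregressive parameters. Each candidate learns the filter online, reconstructs the noise, and simulates its own latent state. Exponential weights choose among the candidates.

We use the following guarantee for the algorithm `ScInOL`$_1$.

**Lemma 3.1 (Kempka et al. [2019], Theorem 3.1, with $\epsilon=1/T$).** *There is a deterministic algorithm that, in each of at most $T$ rounds, receives $\boldsymbol\zeta_t\in\mathbb R^{T-1}$, outputs $o_t$, and then receives $g_t\in[-1,1]$, such that for every $\boldsymbol\theta$,*

$$\sum_tg_t\big(o_t-\langle\boldsymbol\theta,\boldsymbol\zeta_t\rangle\big)\le1+\log T+\sum_j2|\theta_j|S_j\log\big(1+2|\theta_j|S_jT^2\big),$$

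*where $S_j^2=2\sum_t\zeta_{t,j}^2$.*

**Candidates.** A candidate is a pair $k=(\boldsymbol\varphi,\lambda)$. The array $\boldsymbol\varphi$ satisfies Assumptions 2.1–2.3, and its entries are integer multiples of $1/(2(p+1)XT)$. The number $\lambda$ is a power of two in $[1,T^2]$. The number $N$ of candidates satisfies $\log N\lesssim n$.

**Forecasts.** Let $\mathbf y_t=(y_{t-1},\dots,y_{t-T+1})^\top$. Each candidate keeps a matrix $\mathbf V$, a vector $\mathbf b$, and a copy of `ScInOL`$_1$. For every action $u$, it computes

$$c_t(u)=\varphi_0(u)+\sum_{i=1}^p\varphi_i(u)y_{t-i},\qquad \boldsymbol\xi_t(u)=\mathbf y_t-\sum_{i=1}^p\varphi_i(u)\mathbf y_{t-i},$$

$$\boldsymbol\zeta_t(u)=\lambda\mathbf V_{t-1}^{-1}\boldsymbol\xi_t(u),\qquad f_t^k(u)=c_t(u)+\boldsymbol\xi_t(u)^\top\mathbf V_{t-1}^{-1}\mathbf b_{t-1}+o_t(u). \tag{3}$$

Here $o_t(u)$ is what its copy of `ScInOL`$_1$ would output on input $\boldsymbol\zeta_t(u)$. We omit the argument when $u=u_t$. One can read (3) as ridge regression whose center is learned online.

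**Algorithm `D-EXP4`**

1. **Input:** $T,n,p,m,\Gamma$.
2. **Initialize** each candidate with $\mathbf V_0=\lambda\mathbf I$, $\mathbf b_0=\mathbf 0$ and $\hat{\mathbf z}_0=(1,0,\dots,0)^\top$. Let $q_1$ be uniform and $\eta=X^{-1}\sqrt{\log N/(nT)}$. Repeat steps 3–8 for $t\in[\![T]\!]$.
3. Each candidate computes (3) and recommends $v_t^k\in\arg\max_u\langle\boldsymbol\varphi(u),\hat{\mathbf z}_{t-1}\rangle$. Set $P_t(u)=\sum_kq_t(k)\mathbb 1\{v_t^k=u\}$.
4. Independently draw $u_t\sim P_t$, $u_t'\sim P_t$ and $k_t'\sim q_t$. Set the baseline $\bar y_t=f_t^{k_t'}(u_t')$.
5. Play $u_t$, observe $y_t$, and set $\ell_t=4X-\mathrm{clip}_{4X}(y_t-\bar y_t)$.
6. Set $a_t^k=\mathbb 1\{|y_t-f_t^k(u_t)|>2\beta\}$ and
$$\hat\ell_t(k)=\frac{\ell_t\mathbb 1\{v_t^k=u_t\}}{P_t(u_t)}+10Xa_t^k,\qquad q_{t+1}(k)\propto q_t(k)e^{-\eta\hat\ell_t(k)}.$$
7. Each candidate sets $\hat\varepsilon_t=\mathrm{clip}_{2\beta}(y_t-f_t^k(u_t))$, $\hat x_t=\langle\boldsymbol\varphi(u_t),\hat{\mathbf z}_{t-1}\rangle+\hat\varepsilon_t$ and $\hat{\mathbf z}_t=(1,\hat x_t,\dots,\hat x_{t-p+1})^\top$.
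8. Each candidate sets $\mathbf V_t=\mathbf V_{t-1}+\boldsymbol\xi_t\boldsymbol\xi_t^\top$ and $\mathbf b_t=\mathbf b_{t-1}+(y_t-c_t)\boldsymbol\xi_t$. If $w_t:=\boldsymbol\xi_t^\top\mathbf V_{t-1}^{-1}\boldsymbol\xi_t\le1$, it advances `ScInOL`$_1$ with $\boldsymbol\zeta_t$ and $g_t=-\hat\varepsilon_t/(2\beta)$.

The baseline removes the large contribution of the past to $y_t$, and it is drawn independently of the action played. The penalty $a_t^k$ pays for rounds in which the baseline is inaccurate.

## 4 Regret Analysis

We first bound the estimation error by the regret (Section 4.1). We then bound the regret by the estimation error (Section 4.2). Section 4.3 gives the lower bound, and Section 4.4 specializes to long memory. Omitted proofs are in Appendix A.

### 4.1 Estimation Error

Fix a candidate whose $\boldsymbol\varphi$ is obtained by rounding $\boldsymbol\phi$ toward zero, and drop the index $k$. Its simulated rewards satisfy $|\hat x_t|\le2X$, and

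$$|\langle\boldsymbol\phi(u)-\boldsymbol\varphi(u),\mathbf z\rangle|\le1/T\quad\text{whenever }\|\mathbf z\|_\infty\le2X. \tag{4}$$

Define its forecast error and cumulative error by

$$\delta_t=y_t-f_t(u_t)-\varepsilon_t,\qquad\bar\delta_t=\min\{|\delta_t|,3\beta\},\qquad\mathcal E=\mathbb E\|\bar\delta\|_2^2 .$$

The difficulty of forecasting is measured by the random effective dimension

$$D=\sum_l\log\big(1+|\tilde h_l\tilde x_l|^2/\lambda\big).$$

In the next two lemmas, assume $K\le\sqrt T$.

**Lemma 4.1 (Forecasting).** $\ \mathcal E\lesssim1+\mathbb ED+\|\psi\|_1\sqrt{\lambda\,\mathbb ED/T}$.

**Lemma 4.2 (Regret controls excitation).** $\ \mathbb ED\lesssim\sqrt T+\|h\|_2^2T^2/\lambda+\|h\|_2T\sqrt{R/\lambda}$.

### 4.2 Regret Bound

**Lemma 4.3 (Aggregation).** $\ \mathbb E\sum_t\langle\boldsymbol\phi(v_t)-\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle\lesssim n\sqrt T+\mathcal E$.

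**Lemma 4.4 (State errors have second-order cost).**

$$\mathbb E\sum_t\big[F(\mathbf z_{t-1})-\langle\boldsymbol\phi(v_t),\mathbf z_{t-1}\rangle\big]\le Q/2+\widetilde{\mathcal O}(1+\mathcal E).$$

Lemma 4.4 requires no gap or separation between the actions.

**Theorem 4.5 (Upper bound).** *For every filter $h$, `D-EXP4` satisfies*

$$R\lesssim\big(n+\|h\|_2\|1/h\|_1\big)\sqrt T .$$

*Proof.* First use truncated noise. If $K>\sqrt T$, the claim follows from $R\le2XT$. Otherwise put $A=K\sqrt T$. The number $T^{3/2}\|h\|_2/\|\psi\|_1$ lies in $[T,T^2]$, so we may analyze a candidate whose $\lambda$ is within a factor of two of it. Both $\|h\|_2^2T^2/\lambda$ and $\|\psi\|_1^2\lambda/T$ are then at most $2A$. Lemmas 4.2 and 4.1 give

$$\mathbb ED\lesssim A+\sqrt{AR},\qquad\mathcal E\lesssim1+\mathbb ED+\sqrt{A\,\mathbb ED}\lesssim A+\sqrt{AR}.$$

The left sides of Lemmas 4.3 and 4.4 add up to $Q$, which is finite. Therefore

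$$R\le\kappa Q\lesssim n\sqrt T+\mathcal E\lesssim n\sqrt T+A+\sqrt{AR}.$$

Solving this quadratic inequality in $\sqrt R$ gives $R\lesssim n\sqrt T+A$.

The Gaussian and truncated runs can be coupled to agree except with probability $2T^{-7}$. By Lemma 2.5, $\|r\|_1\le2\kappa\sum_t(m+|\varepsilon_t|)$, whose $L^2$ norm is $\widetilde{\mathcal O}(T)$. By Cauchy–Schwarz, the exceptional event contributes $\widetilde{\mathcal O}(1)$. ∎

### 4.3 Lower Bound

**Theorem 4.6 (Lower bound).** *There are a universal $c>0$ and a threshold $T_0(\Gamma)$ with the following property. For $T\ge T_0(\Gamma)$, $H\ge2$, $L\ge10$ and every policy, some instance with $\|h\|_2\le H$ and $\|1/h\|_1\le L$ has*

$$R\ge c\,\frac{\min\{T,HL\sqrt T\}}{\log^{15}T}.$$

*This holds even if the policy knows $\boldsymbol\phi$.*

Every policy has $R\lesssim T$. For fixed $n,p,m,\Gamma$, the minimax regret over this class is therefore $\widetilde\Theta(\min\{T,HL\sqrt T\})$. If either norm is left unrestricted, it is linear up to logarithms. The hard filters satisfy $|h(z)|\le H$ on the unit circle. Hence, at given $H$ and $L$, allowing long memory adds at most logarithmic factors to the minimax regret.

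### 4.4 Consequences for Long Memory

**Corollary 4.7.** *Let $h(B)=(1-B)^{-d}g(B)$, where $g_0=1$ and both $g$ and $1/g$ have absolutely summable coefficients. Neither $d$ nor $g$ is known.*

*(a) If $0\le d\le1/2$, then $R\lesssim(n+\|g\|_1\|1/g\|_1)\sqrt T$. The same holds with $1-B^s$ in place of $1-B$, for an unknown period $s$.*

*(b) The same bound holds for all real $|d|\le\bar d$, with $\bar d\le T$ known, after enlarging the candidate set by a factor of at most $4\bar d+2$.*

*(c) Fix $n$, $g$ and $d\in[0,\bar d]$. Against the best policy for the objective $\mathbb E\sum_ty_t$, the algorithm in (b) has regret $\widetilde{\mathcal O}(T^{d+1/2})$. Every policy has regret $\Omega(T^{d+1/2})$ for some $\boldsymbol\phi$. Here constants may depend on $n$, $d$ and $g$.*

Taking $g$ to be an invertible moving-average polynomial gives ARFIMA$(p,d,q)$ rewards. Part (b) also covers the sign convention $y=(1-B)^dx$ of Anonymous [2025].

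## 5 Conclusion

The cost of an unknown memory filter in autoregressive bandits is $\|h\|_2\|1/h\|_1\sqrt T$, up to logarithms and for fixed remaining parameters. A parametric description of the memory is not needed for square-root regret. Two questions remain open: whether $n\sqrt T$ can be reduced to $\sqrt{nT}$, and whether the bound can be attained in time polynomial in $n$ and $p$.

## A Omitted Proofs

Let $\mathcal G_t$ be generated by all randomness through the draws of round $t$, excluding $\varepsilon_t$. Since $h_0=1$, the error $\delta_t$ is $\mathcal G_t$-measurable. Under truncated noise, all variables in A.1–A.5 are bounded for fixed $T$.

### A.1 Proofs of Lemmas 2.5 and 2.6

*Proof of Lemma 2.5.* The pointwise bound follows by induction, since $1+\lceil(j-i)/p\rceil\ge\lceil j/p\rceil$ for $i\le p$. The weights sum to at most $1+p\Gamma/(1-\Gamma)\le\kappa$. Young's inequality gives the norm bound. ∎

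*Proof of Lemma 2.6.* By Lemma 2.5, changing one noise value by $a$ changes $x^*$ by at most $\kappa|a|$ in $\ell_1$. The Efron–Stein inequality gives

$$\mathbb E|\tilde x_l^*-\mathbb E\tilde x_l^*|^2\le\kappa^2T.$$

For the mean, let $\mu_t=\mathbb Ex_t^*$. Let $x'$ vanish for $t\le1$ and follow the myopic recursion, with the same noise as $x^*$, from round 2 on. Then $\mathbb Ex_t'=\mu_{t-1}$, and Lemma 2.5 gives $\|x^*-x'\|_1\le\kappa X$. Thus $\sum_t|\mu_t-\mu_{t-1}|\le\kappa X$. Summation by parts yields

$$|\tilde\mu_l|\le\frac{(\kappa+1)X}{|1-e^{2\pi\mathrm il/M}|}\le\frac{(\kappa+1)XM}{4|l|}\lesssim\sqrt T.\qquad∎$$

### A.2 Proof of Lemma 4.1

For a sequence $a$, define its ridge residual

$$(\mathcal Ra)_t=a_t-\boldsymbol\xi_t^\top\mathbf V_{t-1}^{-1}\sum_{s<t}\boldsymbol\xi_sa_s.$$

We use the deterministic recursive least-squares identity (Zhdanov and Kalnishkan [2013]):

$$\sum_t\frac{(\mathcal Ra)_t^2}{1+w_t}=\min_{\mathbf v}\Big\{\sum_t(a_t-\langle\mathbf v,\boldsymbol\xi_t\rangle)^2+\lambda\|\mathbf v\|_2^2\Big\}. \tag{5}$$

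The triangle inequality also gives, for every $\mathbf v$,

$$\sum_t\langle\mathbf v,\boldsymbol\xi_t\rangle^2\le(p+1)^2\sum_t\langle\mathbf v,\mathbf y_t\rangle^2. \tag{6}$$

**Step 1: two deterministic bounds.** We claim that

$$\sum_t\log(1+w_t)\le(p+1)^2D,\qquad\max_j\sum_t\frac{\zeta_{t,j}^2}{1+w_t}\le(p+1)^2\frac{\lambda D}{T}. \tag{7}$$

Convolve $(h_0,\dots,h_{T-1})$ with $(x_1,\dots,x_T)$. The result is supported on $[\![2T-1]\!]$. Regard it as a vector indexed by $\mathbb Z/M\mathbb Z$, and let $\mathbf c_j$ be its cyclic shift by $j$. Since $M=3T$, we have $(\mathbf c_j)_t=y_{t-j}$ for $t\in[\![T]\!]$ and $0\le j\le T$.

The circulant matrix $\sum_{j\in\mathbb Z/M\mathbb Z}\mathbf c_j\mathbf c_j^\top$ has eigenvalues $|\tilde h_l\tilde x_l|^2$. The matrix with rows $\mathbf y_t^\top$ is a submatrix of the matrix with columns $\mathbf c_j$. Hence

$$\log\det\Big(\mathbf I+\lambda^{-1}\sum_t\mathbf y_t\mathbf y_t^\top\Big)\le D.$$

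Now use $\sum_t\log(1+w_t)=\log\det(\mathbf V_T/\lambda)$, inequality (6), and $\log(1+cx)\le c\log(1+x)$ for $c\ge1$. This proves the first bound in (7).

For the second, put $\mathbf A_j=\lambda\mathbf I+\sum_{i=j}^T\mathbf c_i\mathbf c_i^\top$, with $\mathbf A_{T+1}=\lambda\mathbf I$. Then

$$\sum_{j=1}^T\mathbf c_j^\top\mathbf A_j^{-1}\mathbf c_j=\sum_{j=1}^T\Big(1-\frac{\det\mathbf A_{j+1}}{\det\mathbf A_j}\Big)\le\log\det(\mathbf A_1/\lambda)\le D.$$

So some $j_0\in[\![T]\!]$ satisfies

$$\min_v\Big\{\Big\|\mathbf c_{j_0}-\sum_{i=j_0}^Tv_i\mathbf c_i\Big\|_2^2+\lambda\|v\|_2^2\Big\}=\lambda\,\mathbf c_{j_0}^\top\mathbf A_{j_0}^{-1}\mathbf c_{j_0}\le\frac{\lambda D}T.$$

Shift back cyclically by $j_0$ and keep the coordinates in $[\![T]\!]$. This gives a polynomial $v(B)$ of degree less than $T$ such that

$$\|(1-v(B))y\|_2^2+\lambda\|v\|_2^2\le\lambda D/T .$$

Fix any lag $j$. The sequence $a_t=\xi_{t,j}$ has ridge residual $\zeta_{t,j}$. In (5), take $\mathbf v$ to be the coefficients of $B^jv(B)$ at lags $1,\dots,T-1$. Higher lags multiply zeros, so

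$$\langle\mathbf 1_j-\mathbf v,\mathbf y_t\rangle=B^j(1-v(B))y_t.$$

Since $B$ is a contraction on signals over $[\![T]\!]$, inequality (6) gives the second bound in (7).

**Step 2: decomposing the error.** Let $\boldsymbol\psi=(\psi_1,\dots,\psi_{T-1})^\top$ and $\iota_t=\langle\boldsymbol\phi(u_t)-\boldsymbol\varphi(u_t),\mathbf z_{t-1}\rangle$. By (4), $|\iota_t|\le1/T$. From $x_t=y_t+\langle\boldsymbol\psi,\mathbf y_t\rangle$ we get

$$y_t-c_t=-\langle\boldsymbol\psi,\boldsymbol\xi_t\rangle+\varepsilon_t+\iota_t.$$

Write $(\mathcal R(\varepsilon+\iota))_t=\varepsilon_t-\nu_t$, where $\nu_t$ is $\mathcal G_t$-measurable. Applying $\mathcal R$ to the last display gives

$$\delta_t+\nu_t=-o_t-\langle\boldsymbol\psi,\boldsymbol\zeta_t\rangle. \tag{8}$$

By (5) with $\mathbf v=\mathbf 0$, we have $\sum_t(\varepsilon_t-\nu_t)^2/(1+w_t)\le\sum_t(\varepsilon_t+\iota_t)^2$. The cross terms have mean zero, so

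$$\mathbb E\sum_t\frac{\nu_t^2}{1+w_t}\le1+\mathbb E\sum_t\frac{w_t}{1+w_t}\lesssim1+\mathbb ED. \tag{9}$$

**Step 3: the online regression.** Let $\mathcal T=\{t:w_t\le1\}$. Apply Lemma 3.1 on these rounds with $\boldsymbol\theta=-\boldsymbol\psi$. By (7), $S_j^2\lesssim\lambda D/T$. Since $K\le\sqrt T$, we have $|\tilde h_l\tilde x_l|\le XT^2$, so the logarithms in Lemma 3.1 are $\widetilde{\mathcal O}(1)$. Using (8),

$$\sum_{t\in\mathcal T}\hat\varepsilon_t(\delta_t+\nu_t)\lesssim1+\|\psi\|_1\sqrt{\lambda D/T}. \tag{10}$$

The function $\chi(\delta)=\mathbb E\,\mathrm{clip}_{2\beta}(\varepsilon_t+\delta)$ is nondecreasing, is 1-Lipschitz, and equals $\delta$ on $[-\beta,\beta]$. Hence $\chi(\delta)\delta\ge\chi(\delta)^2$ and $|\chi(\delta_t)|\ge\bar\delta_t/3$. It follows that

$$\mathbb E[\hat\varepsilon_t(\delta_t+\nu_t)\mid\mathcal G_t]\ge\frac{\chi(\delta_t)^2}{2}-\frac{\nu_t^2}{2}\ge\frac{\bar\delta_t^2}{18}-\frac{\nu_t^2}2.$$

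The event $t\in\mathcal T$ is $\mathcal G_t$-measurable. Thus (9), (10) and Jensen's inequality bound $\mathbb E\sum_{t\in\mathcal T}\bar\delta_t^2$ as claimed. By (7), at most $(p+1)^2D/\log2$ rounds lie outside $\mathcal T$. Each contributes at most $9\beta^2$. ∎

### A.3 Proof of Lemma 4.2

The frequencies $|l|\le\sqrt T$ contribute $\widetilde{\mathcal O}(\sqrt T)$, since $|\tilde h_l\tilde x_l|\le XT^2$. For the others, use $x=x^*-r$ and

$$\log(1+|a-b|^2)\le\log(1+2|a|^2)+\log(1+2|b|^2)\le2|a|^2+\sqrt2|b|.$$

Their expected contribution is at most

$$\frac2\lambda\sum_{|l|>\sqrt T}|\tilde h_l|^2\,\mathbb E|\tilde x_l^*|^2+\sqrt{\frac2\lambda}\,\mathbb E\sum_l|\tilde h_l||\tilde r_l|.$$

By Lemma 2.6 and Parseval's identity, the first term is $\widetilde{\mathcal O}(\|h\|_2^2T^2/\lambda)$. By Cauchy–Schwarz and Parseval, the last sum is at most $M\|h\|_2\|r\|_2$. Finally, $0\le r_t\le2X$ gives $\mathbb E\|r\|_2\le\sqrt{2XR}$. ∎

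### A.4 Proof of Lemma 4.3

Define the potential observation

$$y_t(u)=\langle\boldsymbol\phi(u),\mathbf z_{t-1}\rangle+\varepsilon_t+\sum_{j\ge1}h_jx_{t-j},$$

and let $\ell_t(u)=4X-\mathrm{clip}_{4X}(y_t(u)-\bar y_t)\in[0,8X]$. Given the past, these quantities are independent of $u_t$.

Put $a_t'=\mathbb 1\{|y_t(u_t')-\bar y_t|>2\beta\}$. The independent draws in step 4 give

$$\mathbb Ea_t'=\mathbb E\sum_kq_t(k)a_t^k.$$

If $a_t'=0$, then $|y_t(u)-\bar y_t|\le2X+2\beta\le4X$ for every $u$, so no clipping occurs. Therefore, in all cases,

$$\langle\boldsymbol\phi(v_t)-\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle\le\ell_t(u_t)-\ell_t(v_t)+10Xa_t'.$$

Let $k$ be the fixed candidate. Since $P_t(v_t)\ge q_t(k)>0$, importance weighting is unbiased. The right side thus has expectation

$$\mathbb E\big[\langle q_t,\hat\ell_t\rangle-\hat\ell_t(k)+10Xa_t^k\big].$$

For nonnegative losses, exponential weights satisfy

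$$\sum_t\big[\langle q_t,\hat\ell_t\rangle-\hat\ell_t(k)\big]\le\frac{\log N}\eta+\frac\eta2\sum_t\langle q_t,\hat\ell_t^2\rangle.$$

Here $\mathbb E\langle q_t,\hat\ell_t^2\rangle\le128nX^2+200X^2$. The expected bound is $\mathcal O(X\sqrt{nT\log N})\lesssim n\sqrt T$. Finally, $a_t^k=1$ forces $|\delta_t|>\beta$, so $\sum_ta_t^k\le\|\bar\delta\|_2^2$. ∎

### A.5 Proof of Lemma 4.4

**Step 1: a predictable error bound.** Let $e_t=\hat x_t-x_t$. With $\iota_t$ as in A.2,

$$e_t=\sum_{i=1}^p\varphi_i(u_t)e_{t-i}-\iota_t+\hat\varepsilon_t-\varepsilon_t,\qquad|\hat\varepsilon_t-\varepsilon_t|\le\bar\delta_t.$$

Lemma 2.5 gives

$$|e_t|\le\bar e_t:=\sum_{s=1}^t\Gamma^{\lceil(t-s)/p\rceil}(\bar\delta_s+1/T),\qquad\mathbb E\|\bar e\|_2^2\lesssim1+\mathcal E.$$

The bound $\bar e_t$ is $\mathcal G_t$-measurable, so it is fixed before $\varepsilon_t$ is drawn.

**Step 2: reduction to one coordinate.** Fix $t$, and put $\mathbf z=\mathbf z_{t-1}$ and $\mathbf e=\hat{\mathbf z}_{t-1}-\mathbf z$. By (4), $\langle\boldsymbol\phi(v_t),\mathbf z+\mathbf e\rangle\ge F(\mathbf z+\mathbf e)-2/T$. Linearity then gives

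$$\langle\boldsymbol\phi(v_t),\mathbf z\rangle\ge2F(\mathbf z+\mathbf e)-F(\mathbf z+2\mathbf e)-4/T.$$

Convexity gives $2F(\mathbf z+\mathbf e)\ge3F(\mathbf z)-F(\mathbf z-2\mathbf e)$.

Define $\Delta(\mathbf w)=F(\mathbf z+\mathbf w)+F(\mathbf z-\mathbf w)-2F(\mathbf z)$. This function is convex and even, and hence nondecreasing along rays from the origin. Let $\mathbf 1_i$ denote the coordinate of $x_{t-i}$. Then

$$F(\mathbf z)-\langle\boldsymbol\phi(v_t),\mathbf z\rangle\le\Delta(2\mathbf e)+\frac4T\le\frac1p\sum_{i=1}^p\Delta(2p\bar e_{t-i}\mathbf 1_i)+\frac4T. \tag{11}$$

**Step 3: smoothing by the noise.** Terms with $t-i\le0$ vanish. Otherwise, set $s=t-i$ and $a=2p\bar e_s$, and condition on $\mathcal G_s$. The function $W(\mathbf z)=F(\mathbf z)-F(\mathbf z-a\mathbf 1_i)$ takes values in $[0,a]$, and $\Delta(a\mathbf 1_i)=W(\mathbf z+a\mathbf 1_i)-W(\mathbf z)$. Therefore

$$\mathbb E[\Delta(a\mathbf 1_i)\mid\mathcal G_s]\le a\,d_{\rm TV}(\mathbf z,\mathbf z+a\mathbf 1_i),$$

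where all laws are conditional on $\mathcal G_s$.

Let $\mathbf z'$ be the counterpart of $\mathbf z$ when myopic actions are played from round $s+1$ on. Couple the two processes maximally, one round at a time. While they agree, their conditional means in round $j$ differ by $\rho_j$. By (2),

$$d_{\rm TV}(\mathbf z,\mathbf z')\le\tfrac12\sum_{s<j<t}\mathbb E[\rho_j\mid\mathcal G_s].$$

Next generate the $i$ random coordinates of $\mathbf z'$ and of $\mathbf z'+a\mathbf 1_i$ in time order. Given identical preceding coordinates, each conditional law is a translate of the noise law. The translations differ by $a$ at time $s$ and by at most $\Gamma a$ afterwards. Thus $d_{\rm TV}(\mathbf z',\mathbf z'+a\mathbf 1_i)\le pa/2$. The triangle inequality now yields

$$\mathbb E[\Delta(a\mathbf 1_i)\mid\mathcal G_s]\le\frac{pa^2}2+a\sum_{s<j<t}\mathbb E[\rho_j\mid\mathcal G_s].$$

**Step 4: summation.** Insert this into (11), sum over $t$, and apply Cauchy–Schwarz. The total is at most

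$$4+2p^3\,\mathbb E\|\bar e\|_2^2+2p^2\,\mathbb E\big[\|\bar e\|_2\|\rho\|_2\big].$$

Since $\|\rho\|_2^2\le2X\|\rho\|_1$, the last term is at most $Q/2+4p^4X\,\mathbb E\|\bar e\|_2^2$. ∎

### A.6 Proof of Theorem 4.6

The noise is now exactly Gaussian. By decreasing $H$ and $L$ if necessary, we may assume $HL\le\sqrt T$. Put

$$\Lambda=\log T,\qquad J=\lfloor HL\sqrt T/4\rfloor,\qquad\gamma=\Lambda^{-3},\qquad\alpha=\frac{1}{\Lambda^4H\sqrt T}.$$

Take $T$ large enough that $\gamma\le\min\{\Gamma,1/4\}$. All $o(1)$ terms below are uniform in $H$, $L$ and the policy.

We use a Salem–Zygmund bound. Suppose a polynomial $P$ of degree at most $T$ has centered jointly Gaussian coefficients, and $\mathbb E|P(z)|^2\le S$ on the unit circle. Then

$$\Pr\Big(\sup_{|z|=1}|P(z)|>\Lambda\sqrt S\Big)\le32Te^{-\Lambda^2/16}. \tag{12}$$

Indeed, Bernstein's inequality bounds the supremum by twice the maximum over $8T$ equally spaced points, and a union bound applies.

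**Step 1: a base filter.** Let $G(z)=(1-z)^2e^{-z/(1-z)}$. On the unit disc, $\mathrm{Re}\,(z/(1-z))>-1/2$, so

$$|G'(z)|=\big|(3-2z)e^{-z/(1-z)}\big|\le\sqrt e\,|3-2z|.$$

Parseval gives $\sum_jj^2G_j^2\le13e$. By Cauchy–Schwarz, $\sum_j|G_j|\le1+\sqrt{13e\pi^2/6}<9$.

Choose $a\ge0$ with $(1+a)^2e^a=H/2$, and put $\psi^0(z)=G(az/(1+a))$. Then $\|\psi^0\|_1\le9$. The inverse $h^0=1/\psi^0$ has nonnegative coefficients, with

$$h^0(1)=H/2,\qquad (h^0)'(1)/h^0(1)=a(a+3).$$

Since $a\le\Lambda/2$, Markov's inequality places at least half of this mass on an initial segment of at most $\Lambda^2$ lags. Hence

$$\sum_{j<\Lambda^2}(h_j^0)^2\ge\frac{H^2}{16\Lambda^2}. \tag{13}$$

**Step 2: the prior.** Set $\phi_1(1)=\gamma$ and all other entries of $\boldsymbol\phi$ to zero. Thus $x_t=\gamma_tx_{t-1}+\varepsilon_t$, where $\gamma_t=\gamma\mathbb 1\{u_t=1\}$. For every filter and policy, $\|x\|_2\le2\|\varepsilon\|_2$, $\mathbb Ex_t^2\le4$ and $R\le4T$.

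Draw $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\alpha^2\mathbf I_J)$, and put

$$\omega(z)=\sum_{j=1}^J\omega_jz^j,\qquad\psi=\psi^0+\omega.$$

Let $\Omega$ be the event $\sup_{|z|=1}|\omega(z)|\le\Lambda\alpha\sqrt J$. By (12), $\Pr(\Omega^c)=o(1/T)$.

On $\Omega$, we have $\|\boldsymbol\omega\|_1\le\Lambda\alpha J\le L/10$, so $\|\psi\|_1\le L$. Also $|\omega h^0|\le\gamma/2$ on the closed disc. Since $h=h^0/(1+\omega h^0)$,

$$|h(z)|\le H,\qquad|h(z)-h^0(z)|\le\gamma H/2\qquad(|z|\le1). \tag{14}$$

Every instance in $\Omega$ is therefore admissible. The complement contributes $o(1)$ to the Bayes regret. It suffices to bound the Bayes regret of a deterministic policy from below by a constant times $J/\Lambda^{15}$.

**Step 3: posterior uncertainty causes regret.** Let $\mathcal H_t=\sigma(y_1,\dots,y_t)$, and define

$$\mathbf Y_t=(y_{t-1},\dots,y_{t-J})^\top,\qquad\boldsymbol\Xi_t=\mathbf Y_t-\gamma_t\mathbf Y_{t-1}.$$

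We have $x_t=\psi^0(B)y_t+\langle\boldsymbol\omega,\mathbf Y_t\rangle$. Given the observations, each $\varepsilon_t=x_t-\gamma_tx_{t-1}$ is thus affine in $\boldsymbol\omega$, with gradient $\boldsymbol\Xi_t$. The posterior given $\mathcal H_t$ is Gaussian, with precision

$$\boldsymbol\Sigma_t^{-1}=\alpha^{-2}\mathbf I+\sum_{s\le t}\boldsymbol\Xi_s\boldsymbol\Xi_s^\top.$$

In particular, $\sigma_t^2:=\mathrm{Var}(x_t\mid\mathcal H_t)=\mathbf Y_t^\top\boldsymbol\Sigma_t\mathbf Y_t$ is $\mathcal H_{t-1}$-measurable.

Given $\mathcal H_{t-1}$, the pair $(x_t,y_t)$ is jointly Gaussian. Write $x_t\sim\mathcal N(\mu,q)$, where $q\ge1$. Then $\check x_t:=\mathbb E[x_t\mid\mathcal H_t]\sim\mathcal N(\mu,q-\sigma_t^2)$. Since $\rho_{t+1}=\gamma(x_t^+-\mathbb 1\{u_{t+1}=1\}x_t)$,

$$\mathbb E[\rho_{t+1}\mid\mathcal H_{t-1}]\ge\gamma\,\mathbb E[x_t^+-\check x_t^+\mid\mathcal H_{t-1}]=\gamma\int_{q-\sigma_t^2}^q\frac{e^{-\mu^2/(2v)}}{\sqrt{8\pi v}}\,dv.$$

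If $\mu^2+q\le2$, the integrand is at least $1/20$ on $[1/2,2]$. In that case

$$\mathbb E[\rho_{t+1}\mid\mathcal H_{t-1}]\ge\frac\gamma{20}\min\{\sigma_t^2,1/2\}. \tag{15}$$

Moreover, $\mu^2+q=1+\gamma_t^2\,\mathbb E[x_{t-1}^2\mid\mathcal H_{t-1}]$. By Markov's inequality, (15) holds with probability at least $1-4\gamma^2$.

**Step 4: the posterior variance is large.** Let $y^0=h^0(B)\varepsilon$ and $\mathbf E_t=(y^0_{t-1},\dots,y^0_{t-J})^\top$. Choose $t$ independently and uniformly among the integers in $(T/2,T)$. With probability $1-o(1)$, the following all hold.

(i) *$\|y\|_2^2\le8H^2T$ and $\|\mathbf Y_t-\mathbf E_t\|_2^2\le JH^2/\Lambda^5$.*

Work on $\Omega\cap\{\|\varepsilon\|_2^2\le2T\}$. The first bound follows from (14). The identity $y-y^0=(h-h^0)(B)x+h^0(B)(x-\varepsilon)$ gives

$$\|y-y^0\|_2^2\le\gamma^2H^2\|x\|_2^2\le8\gamma^2H^2T.$$

Each coordinate occurs in at most $J$ windows. The second bound therefore fails for an $\mathcal O(1/\Lambda)$ fraction of the values of $t$.

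(ii) *$\|\mathbf E_t\|_2^2\ge JH^2/(2\Lambda^4)$.*

Since $t-J>T/4$, inequality (13) shows that every coordinate of $\mathbf E_t$ is Gaussian with standard deviation at least $H/(4\Lambda)$. Its magnitude is below $H/\Lambda^2$ with probability at most $4/\Lambda$. By Markov's inequality, more than half of the coordinates are this small with probability at most $8/\Lambda$.

(iii) *The polynomial $P(z)=\sum_{j=1}^Jy^0_{t-j}z^j$ satisfies $\sup_{|z|=1}|P(z)|\le\Lambda H\sqrt J$.*

The covariance matrix of $y^0$ has operator norm at most $H^2$, so (12) applies with $S=JH^2$.

Now $\langle\mathbf E_t,\mathbf Y_s\rangle=P(B)y_s$. For large $T$, (i)–(iii) give

$$\sum_{s\le t}\langle\mathbf E_t,\boldsymbol\Xi_s\rangle^2\le4\|P(B)y\|_2^2\le32\Lambda^2JH^4T\le\alpha^{-2}\|\mathbf E_t\|_2^2,$$

and also $\langle\mathbf E_t,\mathbf Y_t\rangle\ge\|\mathbf E_t\|_2^2/2$. By Cauchy–Schwarz,

$$\sigma_t^2\ge\frac{\langle\mathbf E_t,\mathbf Y_t\rangle^2}{\mathbf E_t^\top\boldsymbol\Sigma_t^{-1}\mathbf E_t}\ge\frac{\alpha^2\|\mathbf E_t\|_2^2}8\ge\frac J{16\Lambda^{12}T}.$$

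This bound and (15) hold together with probability at least $1/2$. Summing over $t$ and using $r_t\ge\rho_t\ge0$ from (1), the Bayes regret is at least a constant times $\gamma J/\Lambda^{12}=J/\Lambda^{15}$. ∎

### A.7 Proof of Corollary 4.7

(a) For $0\le d\le1/2$ and $j\ge1$, the $j$-th coefficient of $(1-B)^{-d}$ lies between $0$ and $\binom{2j}j4^{-j}\le j^{-1/2}$. The coefficients of $(1-B)^d$ after the first are nonpositive, and their absolute sum is at most one. Young's inequality gives

$$K\le2\sqrt{2+\log T}\,\|g\|_1\|1/g\|_1.$$

Replacing $B$ by $B^s$ in the fractional factor does not increase either of its norms. Apply Theorem 4.5.

(b) Give each candidate an additional integer index $i$ with $\lfloor-2\bar d\rfloor\le i\le\lfloor2\bar d\rfloor$. It performs its computations on $y'=(1-B)^{i/2}y$. It converts its forecast of $y_t'$ into a forecast of $y_t$ by adding $y_t-y_t'$, which depends only on past observations.

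The proof of Lemma 4.3 is unchanged. The other lemmas apply with the filter $(1-B)^{i/2}h$. For $i=\lfloor2d\rfloor$, this filter has fractional order in $[0,1/2)$, so (a) bounds its condition number.

(c) Let $\bar h_j=\sum_{i\le j}h_i$ and $y^*=h(B)x^*$. For every policy,

$$\mathbb E\sum_ty_t=\mathbb E\sum_ty_t^*-\sum_t\bar h_{T-t}\,\mathbb Er_t,\qquad0\le\mathbb Er_t\le2\kappa(m+1).$$

The $\bar h_j$ are the coefficients of $(1-B)^{-d-1}g(B)$. By dominated convergence, $\bar h_j/j^d$ tends to a positive multiple of $g(1)$. We have $g(1)>0$, because $g(0)=1$ and $g$ has no zero on $[0,1]$. Hence only finitely many $\bar h_j$ are negative, and the myopic policy is optimal for the observed rewards up to $\mathcal O(1)$.

The regret on observed rewards is therefore

$$\sum_t\bar h_{T-t}^+\,\mathbb Er_t+\mathcal O(1).$$

This is $\mathcal O(T^dR+1)$, so (b) gives the upper bound. For large $T$, it is also at least $c'T^d\sum_{t\le T/2}\mathbb Er_t-\mathcal O(1)$, with $c'>0$. If all slopes vanish and $h$ is revealed, the problem is an ordinary Gaussian bandit. Its worst-case regret over $\lfloor T/2\rfloor$ rounds is $\Omega(\sqrt T)$ (Lattimore and Szepesvári [2020], Theorem 15.2). The hard means in that theorem are $\mathcal O(\sqrt{n/T})$, so they lie in $[-m,m]$ for large $T$. ∎
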